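# Non-convergence of Iteratively Re-weighted Least Squares and the EM Algorithm for Gaussian Scale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Iteratively re-weighted least squares (IRLS) with a completely monotone weight function is the Expectation-Maximization (EM) algorithm for a Gaussian scale mixture (GSM). Its likelihood values converge and its limit points are stationary. We show that its iterates need not converge. For a suitable GSM and a linear regression with three parameters, exact EM oscillates forever from an open set of starting points that contains the least-squares estimate. The weight function is bounded, can have any finite order of smoothness, and can be uniformly as close as desired to the Student or smoothed $\ell_\nu$ weights. With more parameters, a single such GSM produces limit sets approximating any compact connected set. We also show that random noise restores convergence: for every GSM with bounded weights, every measurement matrix of full row rank and almost every observation, IRLS converges exponentially fast from every starting point.

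## I. Introduction

IRLS is a standard method for robust regression and sparse recovery. Dempster, Laird and Rubin [1], [2] identified it as the EM algorithm for normal/independent errors, that is, for GSMs, and Lange and Sinsheimer [3] developed this theory. Babadi, Ba, Purdon and Brown [4] brought it to compressive sampling and observed that it covers every completely monotone weighting. For smoothed $\ell_\nu$ weights, they proved that the steps tend to zero and that all limit points are stationary. They noted that this does not guarantee a single limit point.

The same gap has existed since EM was introduced. Theorem 2 of [1] asserted convergence of the iterates, but its proof is incorrect [5], [6]. Boyles [6] gave a counterexample for a *generalized* EM algorithm, whose M-step need not maximize. Wu [5] showed that the limit set is connected when the steps tend to zero. Vaida [7] proved convergence when the stationary points are isolated and the M-step is unique.

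Later results rest on the Kurdyka-Łojasiewicz inequality, which gives convergence for analytic and tame objectives [8], [9], [10]. They cover the weights in common use, but not the whole GSM class. In the other direction, descent methods can spiral on smooth functions [8], [11], and several can fail on smooth convex functions [12]. Those functions are designed freely in several variables. The known failures of $\ell_1$-IRLS [13], [14] concern failure to reach the minimizer.

A GSM log-likelihood is much more rigid. It is an unweighted sum of copies of one function of one variable, and that function is analytic away from the origin. One might therefore expect complete monotonicity to force convergence.

We prove that it does not, and that the offending weights are dense (Theorem 2). To our knowledge, this is the first example of a GSM for which exact EM has a continuum of limit points. We then prove that the failure is confined to a null set of observations (Theorem 9).

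Section II defines the algorithm. Section III constructs the counterexamples, Section IV treats random noise, and Section V discusses what remains open.

## II. Gaussian scale mixtures and IRLS

### A. Admissible mixtures

**Definition 1**—A function $\kappa\in C^1[0,\infty)$ is *admissible* if $\kappa'$ is completely monotone on $(0,\infty)$ and $(2\pi)^{-1/2}e^{-\kappa(x^2)/2}$ is a probability density.

This is then the density of $U^{-1/2}Z$, where $Z$ is standard normal and $U>0$ is independent of $Z$ [3]. Moreover,

$$e^{-\kappa(t)/2}=\mathbb E\big[U^{1/2}e^{-Ut/2}\big].\tag{1}$$

We write

$$\varphi(x):=\tfrac12\kappa(x^2),\qquad w(x):=\kappa'(x^2),\qquad F(x):=\sum_{i=1}^M\varphi(x_i).$$

The weight $w(x)$ is the conditional mean of $U$ given $x$. It is positive, continuous and bounded, and $\varphi'(x)=xw(x)$. Integrability of the density makes $F$ coercive.

### B. IRLS as an EM algorithm

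Let $A\in\mathbb R^{N\times M}$, $\eta\ge0$ and $\mathcal C:=\{x:\|b-Ax\|\le\eta\}$. As in [4], IRLS is the iteration

$$x^{(\ell+1)}:=\arg\min_{x\in\mathcal C}\sum_iw\big(x_i^{(\ell)}\big)x_i^2.\tag{2}$$

For $x^{(\ell)}\in\mathcal C$, concavity of $\kappa$ and optimality in (2) give

$$F(x^{(\ell)})-F(x^{(\ell+1)})\ge\tfrac12\sum_iw\big(x_i^{(\ell)}\big)\big(x_i^{(\ell+1)}-x_i^{(\ell)}\big)^2.\tag{3}$$

When $\eta=0$, we parametrize $\mathcal C$ by $x_i=L_i(\theta)$, where $\theta\in\mathbb R^d$ and the $L_i$ are affine functions whose gradients span $\mathbb R^d$. We call such a list, with repetitions allowed, a *regression problem*. The $L_i$ are its residuals, and (2) is EM for regression with GSM errors of known scale.

Put $f:=\sum_i\varphi\circ L_i$ and $\Delta_\ell:=\theta^{(\ell+1)}-\theta^{(\ell)}$. The normal equations and (3) read

$$G_\ell\Delta_\ell=-\nabla f(\theta^{(\ell)}),\qquad f(\theta^{(\ell)})-f(\theta^{(\ell+1)})\ge\tfrac12\Delta_\ell^TG_\ell\Delta_\ell,\tag{4}$$

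where $G_\ell:=\sum_iw(L_i(\theta^{(\ell)}))\nabla L_i\nabla L_i^T$.

## III. Non-convergence

### A. Main result

**Theorem 2 (Non-convergence of the iterates)**—Let $\kappa_*$ be admissible with $\kappa_*'(\infty)=0$, let $r\ge1$ be an integer, and let $\delta>0$. There is an admissible $\kappa\in C^r[0,\infty)$ with

$$\sup_{t\ge0}|\kappa'(t)-\kappa_*'(t)|\le\delta$$

that has the following property.

Let $k\ge1$ and $\delta'>0$, and let $\gamma(t)=(t,\gamma_2(t),\dots,\gamma_k(t))$ be a polynomial curve. Then there are a regression problem with $k+2$ parameters and an open set $O$ containing its least-squares estimate such that, for every $\theta^{(0)}\in O$, the set of limit points of the IRLS iterates is within Hausdorff distance $\delta'$ of

$$\gamma([-1,1])\times\{(0,0)\}.$$

For $k=1$ and $\delta'=0.1$, one coefficient of a three-parameter regression has upper limit at least $0.9$ and lower limit at most $-0.9$.

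Every compact connected subset of $\mathbb R^{k-1}$ is a Hausdorff limit of polynomial arcs. Since IRLS commutes with rescaling of the first parameter, the limit sets approximate every such set.

**Corollary 3**—For this $\kappa$, IRLS with $\eta=0$, started at the least-squares solution, can fail to converge even when $A$ has orthonormal rows and satisfies the restricted isometry property of any prescribed order $S$ with any prescribed positive constant.

*Proof:* Repeat each residual of the three-parameter example $n$ times. This changes neither the least-squares estimate nor the iterates $\theta^{(\ell)}$. Choose $A$ with orthonormal rows and $b$ so that $\mathcal C$ is the resulting affine space. The projector $\Pi$ onto $\ker A$ has diagonal entries at most $1/n$. Hence, for $S$-sparse $x$,

$$0\le\|x\|^2-\|Ax\|^2=\|\Pi x\|^2\le(S/n)\|x\|^2.\qquad\blacksquare$$

To prove Theorem 2, we add to $\varphi$ a term that oscillates on a logarithmic scale near zero. A positive combination of three dilations reduces this term to finitely many exponentials. That identity lets us build likelihoods which are exactly flat along one subspace and have a valley of infinite length next to it. We then show that EM follows the valley.

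### B. Construction of the mixture

Set $p:=2r+1$ and $\omega:=2\pi/\ln8$. Let $\sigma_n$, $n\in\mathbb Z$, be the 3-periodic sequence with $(\sigma_0,\sigma_1,\sigma_2)=(1,-1,0)$. For a complex $\lambda$ with $0<\arg\lambda<\pi/4$, define

$$q(X):=\prod_{i=0}^p(X-2^i)=\sum_jq_jX^j,\qquad g(x):=\sum_jq_j\operatorname{Re}e^{-\lambda2^jx},$$

$$h(x):=\sum_{n\ge0}\sigma_n2^{-pn}g(2^nx),\qquad x\ge0.$$

The $n$th Taylor coefficient of $g$ is a multiple of $q(2^n)$, so $g$ vanishes to order at least $p+1$ at zero. The log-periodic behavior of series such as $h$ goes back to Hardy [15].

**Lemma 4**—We have

$$4^ph(x)+2^ph(2x)+h(4x)=4^pg(x),\tag{5}$$

$$h(x)=x^pP(\omega\ln x)+x^{p+1}h_1(x)\qquad(x>0).\tag{6}$$

Here $h_1$ is entire, and $P$ is smooth and $2\pi$-periodic with nonzero first and second Fourier coefficients.

*Proof:* Equation (5) follows from $\sigma_0+\sigma_1=0$ and $\sigma_n+\sigma_{n-1}+\sigma_{n-2}=0$.

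The function $\tilde g(t):=e^{-pt}g(e^t)$ and its derivatives decay exponentially as $t\to\pm\infty$. Therefore

$$P(s):=\sum_{n\in\mathbb Z}\sigma_n\tilde g(s/\omega+n\ln2)$$

is smooth and $2\pi$-periodic. The terms with $n\ge0$ contribute $h(x)$ to $x^pP(\omega\ln x)$. Writing $g=x^{p+1}g_1$, the other terms contribute $x^{p+1}\sum_{n<0}\sigma_n2^ng_1(2^nx)$. This proves (6).

For $m\in\{1,2\}$ and $\zeta:=p+im\omega$, unfolding the sum gives

$$\int_0^{2\pi}P(s)e^{-ims}ds=\omega\big(1-e^{2\pi im/3}\big)\int_0^\infty g(x)x^{-\zeta-1}dx.$$

The last integral equals $\frac12q(2^\zeta)\Gamma(-\zeta)(\lambda^\zeta+\bar\lambda^\zeta)$. This formula is immediate for $\operatorname{Re}\zeta<0$ and extends analytically to $\operatorname{Re}\zeta<p+1$. Its value is nonzero because $2^\zeta$ is not real and $|\lambda^\zeta|\ne|\bar\lambda^\zeta|$. $\blacksquare$

Call a function an *exponential sum* if it has the form

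$$\text{const}+c_0x+\operatorname{Re}\sum_{j=1}^Jc_je^{-\mu_jx},\tag{7}$$

where $c_0>0$, the complex numbers $c_j$ are nonzero, and the $\mu_j$ are distinct with $0<\arg\mu_j<\pi/4$.

**Proposition 5**—There is an admissible $\kappa\in C^r[0,\infty)$ with $\sup|\kappa'-\kappa_*'|\le\delta$ and

$$\varphi=\varphi_0+\delta_0h\quad\text{on }[0,\infty).$$

Here $\delta_0>0$, $\varphi_0$ is an exponential sum, and $\arg\lambda$ differs from the arguments of all exponents of $\varphi_0$.

*Proof:* For bounded $\rho$ and $t>0$, put

$$W[\rho](t):=\frac1{2\sqrt\pi}\int_0^\infty y^{-3/2}\rho(y)e^{-t/(4y)}dy.$$

If $\rho\ge0$, then $W[\rho]$ is completely monotone. If $|\rho(y)|\le C\min(1,y^r)$, then $W[\rho]\in C^{r-1}[0,\infty)$. For $\mu=0$ or $|\arg\mu|<\pi/4$, the classical subordination formula is

$$x\,W[e^{-\mu^2y}](x^2)=e^{-\mu x},\qquad x>0.\tag{8}$$

By Bernstein's theorem, $\kappa_*'$ is the Laplace transform of a finite measure on $(0,\infty)$. Truncating and mollifying this measure gives a continuous $\rho_*\ge0$, compactly supported in $(0,\infty)$, with $\sup|W[\rho_*]-\kappa_*'|\le\delta/2$. The approximation is uniform in $t$ because the functions $e^{-t/(4y)}$ are uniformly Lipschitz in $\ln y$.

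Let

$$\rho_1(y):=\prod_{j=1}^r\big(1-e^{-y}\cos(3^jy)\big).$$

This function lies between two positive multiples of $\min(1,y^r)$. Its nonconstant terms are decaying exponentials whose exponents have nonzero integer imaginary parts.

Fix $\delta_1>0$ with $4\delta_1W[\rho_1](0)\le\delta/2$. Approximate $\rho_*/\rho_1+2\delta_1$ uniformly by a polynomial in $e^{-y}$. Multiply its nonconstant terms by $\cos(\beta y)$, with $\beta\in(0,1)$ small. This gives a function $E$ with

$$\delta_1\le E-\rho_*/\rho_1\le3\delta_1.$$

Then $\rho_0:=E\rho_1$ is a positive constant plus finitely many decaying exponentials, none with a real exponent. By (8), $xW[\rho_0](x^2)$ is the derivative of an exponential sum $\varphi_0$. Choose $\lambda$ with an argument not occurring in $\varphi_0$.

Next put

$$\rho_g(y):=-\operatorname{Re}\sum_jq_j\lambda2^je^{-\lambda^24^jy},\qquad\rho_h(y):=\sum_{n\ge0}\sigma_n4^{-rn}\rho_g(4^ny).$$

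Since $q(2^{2n+1})=0$ for $0\le n\le r$, we have $|\rho_g|\le C\min(1,y^{r+1})$. Splitting the series at $4^ny=1$ gives $|\rho_h|\le C\min(1,y^r)$. By (8), $xW[\rho_h](x^2)=h'(x)$.

Choose $\delta_0>0$ with $\delta_0|\rho_h|\le\delta_1\rho_1/2$. Then $\rho:=\rho_0+\delta_0\rho_h$ is positive and $|\rho-\rho_*|\le4\delta_1\rho_1$. Set $\kappa':=W[\rho]$. Since $\varphi$ grows linearly, we can choose $\kappa(0)$ to normalize the density. $\blacksquare$

We fix this $\kappa$ for the rest of the section.

### C. Construction of the likelihood

Choose $R$ with $\gamma([-1,1])\subset[-R+1,R-1]^k$. Write $\theta=(u,v,z)\in\mathbb R^k\times\mathbb R\times\mathbb R$, and let

$$\Omega:=\{\theta:\|u\|_\infty\le R,\ 0<v\le1,\ |z|\le2v\}.$$

Let $\mathcal S$ be the set of functions on $\Omega$ of the form $\text{const}+\sum_i\varphi\circ L_i$, with finitely many affine $L_i$. It is closed under addition.

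**Proposition 6**—For every affine $L$ and every $c\in\mathbb C$, the set $\mathcal S$ contains $L$ and $\operatorname{Re}(ce^{-\lambda L})$. If $L\ge0$ on $\Omega$, it also contains $\delta_0h\circ L$ and $-4^p\delta_0h\circ L$.

*Proof:* By (5), the function

$$\tilde\varphi(x):=4^p\varphi(x)+2^p\varphi(2x)+\varphi(4x)$$

is an exponential sum on $[0,\infty)$. Let $\mu_1,\dots,\mu_J$ be its exponents. They include $\lambda$. They also include, on each ray containing exponents of $\varphi_0$, the one of smallest modulus.

By Lemma 10 in Appendix A, every vector of $\mathbb C^J$ is a nonempty finite sum of vectors $(e^{-\mu_j\beta})_{j\le J}$ with $\beta\ge0$. Hence the coefficients of the exponentials in a sum of shifts $\sum_i\tilde\varphi(x+\beta_i)$ can be prescribed freely. Prescribing them all to be zero gives

$$\Lambda(x):=\sum_i\tilde\varphi(x+\beta_i),\quad\text{affine with positive slope on }[0,\infty).\tag{9}$$

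Composing $\Lambda$ with affine functions that are nonnegative on $\Omega$ shows that $\mathcal S$ contains every affine function.

Now prescribe one nonzero coefficient and cancel the affine part. This gives $\operatorname{Re}(ce^{-\mu_jL})\in\mathcal S$ for all $c$ and all $L\ge0$. The sign restriction can be dropped, since adding a constant to $L$ only changes $c$. Rescaling $L$ covers every positive multiple of $\mu_j$.

In particular, $\mathcal S$ contains all real multiples of $\varphi_0\circ L$ and $g\circ L$. For $L\ge0$ it therefore contains $\delta_0h\circ L=(\varphi-\varphi_0)\circ L$. The last assertion follows from (5). $\blacksquare$

On $\Omega$ we use the coordinates $(u,\xi,s)$, where $\xi:=z/v$ and $s:=\omega\ln v$. Define

$$V(u,\xi,s):=(\xi-\cos s)^2+(u_1-\xi)^2+\sum_{j=2}^k\big(u_j-\gamma_j(u_1)\big)^2.$$

On the zero set of $V$ we have $u=\gamma(\cos s)$, which traverses the arc infinitely often as $v\to0$.

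For a function $f$ on $\Omega$, write $\Psi:=f/v^p$. We say that $f$ has a *$(\tau,\tau')$-valley* if, for some $v_0\in(0,1]$, the function $\Psi-\tau-V$ and its first partial derivatives in $(u,\xi,s)$ are at most $\tau'$ in absolute value on $\Omega\cap\{v\le v_0\}$.

**Proposition 7**—For all $\tau,\tau'>0$, there are $f\in\mathcal S$ and a positive integer $n_0$ such that $f/n_0$ has a $(\tau,\tau')$-valley.

*Proof:* Consider $C^1$ functions $\Phi(u,\xi,s)$ on $[-R,R]^k\times[-2,2]\times(\mathbb R/2\pi\mathbb Z)$. Call $\Phi$ *realizable* if there are $f\in\mathcal S$ and a positive integer $n_0$ such that $f/(n_0v^p)-\Phi$ and its first partial derivatives tend uniformly to zero as $v\to0$. Realizable functions are closed under sums and positive rational multiples.

Let $c\in\mathbb C$, $\alpha\in\mathbb R^k$, $|\vartheta|\le1/4$ and $t\in\mathbb R$. By the binomial theorem and Proposition 6,

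$$\operatorname{Re}\Big[c(-\lambda)^{-p}e^{-\lambda\alpha\cdot u}\big(e^{-\lambda(v+\vartheta z)}-1\big)^p\Big]\in\mathcal S.$$

Since $\partial_s=(v/\omega)\partial_v$ at fixed $(u,\xi)$, this function realizes

$$\operatorname{Re}\big(ce^{-\lambda\alpha\cdot u}\big)(1+\vartheta\xi)^p.\tag{10}$$

Next apply Proposition 6 and (6) to $L=e^{t/\omega}(v+\vartheta z)$, which is positive on $\Omega$. This realizes both signs of

$$\delta_0e^{pt/\omega}(1+\vartheta\xi)^pP\big(s+t+\omega\ln(1+\vartheta\xi)\big).\tag{11}$$

Thus every element of the rational span of (10) and (11) is realizable. The $C^1$ closure $\mathcal T$ of this span is a real vector space, and it suffices to show that $\tau+V\in\mathcal T$.

Differentiating (10) in $\alpha$ and $\vartheta$ at zero shows that $\mathcal T$ contains every polynomial in $(u,\xi)$ of degree at most $p$ in $\xi$.

Divide (11) by its constant prefactor and integrate against $e^{-imt}$ over a period. By Lemma 4, $\mathcal T$ contains

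$$\operatorname{Re}\big[c(1+\vartheta\xi)^{p+im\omega}e^{ims}\big],\qquad m=1,2,\quad c\in\mathbb C.$$

Taking $m=2$ and $\vartheta=0$ gives $\cos2s$. Taking $m=1$ and differentiating at $\vartheta=0$ gives $\xi\cos s$. All the difference quotients and Riemann sums used here converge in $C^1$.

Finally, $\tau+V$ is a polynomial of degree two in $\xi$, plus $-2\xi\cos s+\frac12\cos2s$. $\blacksquare$

### D. Descent along the valley

**Proposition 8**—For all $\chi\ge1$ and $\delta'>0$, there are $\tau,\tau'>0$ with the following property. Let $f\in C^1(\mathbb R^{k+2})$ have a $(\tau,\tau')$-valley, and let $a>0$. There is a nonempty open set $O\subset\Omega$, depending on $f$ only through $f|_\Omega$, for which the following holds. Suppose that a sequence starts in $O$ and, whenever $\theta^{(\ell)}\in\Omega$, satisfies

$$a\|\Delta_\ell\|\le\|\nabla f(\theta^{(\ell)})\|\le\chi a\|\Delta_\ell\|,\qquad f(\theta^{(\ell)})-f(\theta^{(\ell+1)})\ge\tfrac a2\|\Delta_\ell\|^2.\tag{12}$$

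Then its limit set is within Hausdorff distance $\delta'$ of $\gamma([-1,1])\times\{(0,0)\}$.

*Proof:* Constants $C$ depend only on $\gamma$, $R$, $p$ and $\chi$. We take $\tau$ small, and then $\tau'/\tau$ small. A subscript $j$ on $f$, $\Psi$, $V$ or $v$ denotes its value at $\theta^{(j)}$.

The Jacobian in $(\xi,u)$ of the expressions squared in $V$ is triangular with unit diagonal. Therefore

$$\sqrt V\le C\|\nabla_{u,\xi}V\|,\qquad|\partial_sV|\le2\sqrt V,\qquad\|u-\gamma(\cos s)\|\le C\sqrt V.\tag{13}$$

The chain rule gives

$$\nabla_uf=v^p\nabla_u\Psi,\qquad\partial_zf=v^{p-1}\partial_\xi\Psi,\qquad\partial_vf=v^{p-1}\big(p\Psi-\xi\partial_\xi\Psi+\omega\partial_s\Psi\big).\tag{14}$$

*Step 1: $f$ has no critical point in $\Omega\cap\{v\le v_0\}$.* At such a point $\nabla_{u,\xi}\Psi=0$. Then (13) gives $\sqrt V\le C\tau'$ and $|\partial_s\Psi|\le C\tau'$. Since $\Psi\ge\tau/2$, it follows that $\partial_vf>0$, a contradiction.

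*Step 2: choice of $O$.* By (12) and (14), a step from $\Omega\cap\{v\le v_0\}$ has length at most $Cv^{p-1}/a\le Cv^2/a$. Choose $v_1\le v_0/4$ so small that a step from $\Omega\cap\{v\le2v_1\}$ changes $v$ by a factor between $1/2$ and $2$, and changes each of $u,\xi,s$ by at most $\tau$. Set

$$O:=\{\theta\in\operatorname{int}\Omega:v<v_1,\ \Psi<2\tau\}.$$

This set contains the points with $V=0$ and $v<v_1$.

Call an index $\ell$ *good* if $\Psi_\ell\le2\tau$ and all iterates up to $\ell$ lie in $\Omega\cap\{v\le2v_1\}$. The index $0$ is good.

*Step 3: the iterates traverse the arc after each good index.* Let $\ell$ be good, and let $\ell'\le\infty$ be the first later index with $v_{\ell'}\le v_\ell/8$. We claim that for all finite $j$ with $\ell\le j\le\ell'$,

$$\theta^{(j)}\in\Omega\cap\{v\le2v_1\},\qquad\Psi_j\le2\cdot16^p\tau.\tag{15}$$

Suppose that this holds up to some $j<\ell'$. Then $V_j\le C\tau$, so $(u,\xi)$ is within $C\sqrt\tau$ of $(\gamma(\cos s),\cos s)$. By Step 2, the next iterate lies in $\Omega\cap\{v\le v_0\}$. Monotonicity of $f$ gives

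$$\tfrac\tau2v_{j+1}^p\le f_{j+1}\le f(\theta^{(0)})<2\tau v_1^p,$$

so $v_{j+1}\le2v_1$. Also $v_{j+1}\ge v_\ell/16$ and $f_{j+1}\le f_\ell\le2\tau v_\ell^p$. This proves (15) by induction.

If $\ell'$ were infinite, the iterates would remain in a compact set without critical points. By (12), $f$ would then decrease by a fixed amount at every step, although it is positive there. Hence $\ell'$ is finite.

Between $\ell$ and $\ell'$, the phase $s$ decreases by at least $2\pi$, in steps of size at most $\tau$. By (13) and (15), $u$ passes within $C\sqrt\tau$ of every point of the arc.

*Step 4: there is a later good index.* During this passage $u_1$ comes close to both $1$ and $-1$, so $\sum_{\ell<j<\ell'}\|\Delta_j\|\ge1$. By (12),

$$f_\ell\ge\frac1{2\chi}\sum_{\ell<j<\ell'}\|\nabla f(\theta^{(j)})\|\,\|\Delta_j\|.$$

Hence some $j$ with $\ell<j<\ell'$ satisfies

$$\|\nabla f(\theta^{(j)})\|\le2\chi f_\ell\le C\tau v_j^p.$$

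By (14), $\|\nabla_{u,\xi}\Psi\|\le C\tau$ at this iterate. By (13), $V_j\le C\tau^2$. Thus $\Psi_j\le\tau+C\tau^2+\tau'\le2\tau$, and $j$ is good.

There are therefore infinitely many good indices. So $u$ always stays within $C\sqrt\tau$ of the arc, and comes that close to each of its points infinitely often. By (12), $\nabla f(\theta^{(\ell)})\to0$. Step 1 then forces $v\to0$, and hence $z\to0$. Taking $C\sqrt\tau\le\delta'$ completes the proof. $\blacksquare$

### E. Proof of Theorem 2

It remains to obtain (12) with a $\chi$ fixed before $\tau$ is chosen, and to place the least-squares estimate in $O$. We do both by adding residuals that leave the likelihood unchanged on $\Omega$, up to a constant.

For a coordinate $\theta_i$ and a number $|t_i|\le R+1$, the function

$$\Lambda(2R+1+\theta_i-t_i)+\Lambda(2R+1-\theta_i+t_i)\tag{16}$$

is constant on $\Omega$, by (9). Expand it as a sum of terms $\varphi\circ L$. The resulting residuals have two properties:

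- On $\Omega$, they contribute only to the $i$th diagonal entry of the matrix in (4). Their contribution lies in an interval $[g_-,g_+]\subset(0,\infty)$ that depends only on $\Lambda$ and $R$.
- Their sum of squares is $\text{const}+C_1(\theta_i-t_i)^2$, with $C_1>0$ independent of $t_i$.

Set $\chi:=2g_+/g_-$. Take $\tau,\tau'$ from Proposition 8, and then $f,n_0$ from Proposition 7. Let $Q(\theta)$ be the sum of squares of the residuals representing $f$.

Append $n$ copies of the residuals in (16) for each $i$. For large $n$, uniformly over $\theta\in\Omega$ and the allowed $t_i$, the matrix $G$ in (4) and the function $Q$ satisfy

$$ng_-I\preceq G\preceq2ng_+I,\qquad\|\nabla Q(\theta)\|_\infty\le2nC_1.$$

On $\Omega$, the new objective equals $f$ up to a constant. After subtracting that constant and dividing by $n_0$, (4) gives (12) with $a=ng_-/n_0$. Proposition 8 supplies an open set $O$, independent of the $t_i$, from which the limit set is as claimed.

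Finally, pick $\hat\theta\in O$ and set $t:=\hat\theta+\nabla Q(\hat\theta)/(2nC_1)$. Then $\|t\|_\infty\le R+1$, and $\hat\theta$ minimizes $Q(\theta)+nC_1\|\theta-t\|^2$. So $\hat\theta$ is the least-squares estimate. $\blacksquare$

## IV. Convergence and its rate in the presence of random noise

The construction above uses exact cancellations. The next theorem shows that the observation must indeed be exceptional. Its proof combines a genericity argument in the manner of [16] with an error bound in the manner of [17].

**Theorem 9 (Convergence for almost every observation)**—Let $\kappa$ be admissible, let $A$ have full row rank, and let $\eta\ge0$. For Lebesgue-almost every $b$ and every $x^{(0)}$, the iterates (2) converge to a stationary point $\bar x$ of $F$ on $\mathcal C$. Moreover, $\|x^{(\ell)}-\bar x\|\le C\varrho^\ell$ for some $C$ and $\varrho<1$, which may depend on the problem and on $x^{(0)}$.

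*Proof:* If $\|b\|\le\eta$, then $x^{(\ell)}=0$ for all $\ell\ge1$. Assume that $\|b\|>\eta$.

By Bernstein's theorem and dominated convergence, $t\kappa''(t)$ is bounded and tends to zero as $t\to0$. Thus $\varphi\in C^2$, $\varphi''$ is bounded, and $\varphi''(0)>0$. Since $\varphi$ is analytic away from zero, the zeros of $\varphi''$ are isolated.

For $y\ne0$, define

$$H(x,y):=\big(\nabla F(x)-A^Ty,\ \ Ax+\eta y/\|y\|\big).$$

The Lagrange conditions for a stationary point are $H(x,y)=(0,b)$. We first show that, for almost every $b$, the Jacobian $DH$ is invertible at every solution.

Classify solutions by recording, for each $i$, either the zero of $\varphi''$ that $x_i$ equals or the component of $\{\varphi''\ne0\}$ that contains it. There are countably many classes. Within a class, the equations $\varphi'(x_i)=(A^Ty)_i$ give $x=X(y)$, where $X$ is $C^1$ on an open set and is constant in the coordinates placed at zeros of $\varphi''$. Hence

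$$b=B(y):=AX(y)+\eta y/\|y\|.$$

If some $x_i$ is a zero of $\varphi''$, then $(A^Ty)_i$ equals a fixed nonzero number. So $y$ lies in a null set, whose image under $B$ is null. Otherwise, $DB$ is the Schur complement of $\nabla^2F$ in $DH$, and the critical values of $B$ form a null set by Sard's theorem. This proves the claim.

Fix $b$ outside these null sets, and put $d_\ell:=\|x^{(\ell+1)}-x^{(\ell)}\|$. By (3) and coercivity, the iterates are bounded and $d_\ell\to0$. The Lagrange conditions for (2) give $y^{(\ell+1)}$ with

$$w(x_i^{(\ell)})x_i^{(\ell+1)}=(A^Ty^{(\ell+1)})_i,\qquad b=Ax^{(\ell+1)}+\eta\frac{y^{(\ell+1)}}{\|y^{(\ell+1)}\|}.$$

These multipliers are bounded because $A^T$ is injective. They are bounded away from zero because $0\notin\mathcal C$. The identity

$$\varphi'(t')-w(t)t'=\varphi'(t')-\varphi'(t)-w(t)(t'-t)$$

yields

$$\|H(x^{(\ell+1)},y^{(\ell+1)})-(0,b)\|\le Cd_\ell.\tag{17}$$

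Every limit point of $(x^{(\ell)},y^{(\ell)})$ is therefore an isolated solution of $H=(0,b)$, so there are finitely many. Since $d_\ell\to0$ and $x$ determines $y$ at a solution, there is only one. Call it $(\bar x,\bar y)$.

For large $\ell$, (17) and the inverse function theorem give

$$\|x^{(\ell+1)}-\bar x\|+\|y^{(\ell+1)}-\bar y\|\le Cd_\ell.\tag{18}$$

Also,

$$\langle\nabla F(\bar x),x^{(\ell+1)}-\bar x\rangle=\frac{\eta\|\bar y\|}2\left\|\frac{y^{(\ell+1)}}{\|y^{(\ell+1)}\|}-\frac{\bar y}{\|\bar y\|}\right\|^2\le Cd_\ell^2.$$

Let $e_\ell:=F(x^{(\ell)})-F(\bar x)\ge0$. Taylor's theorem and (3) now give

$$e_{\ell+1}\le Cd_\ell^2\le C'(e_\ell-e_{\ell+1}).$$

Thus $e_\ell$ and $d_\ell$ decay geometrically, and (18) finishes the proof. $\blacksquare$

## V. Discussion

The EM structure of IRLS does not by itself imply convergence. The sequences of Theorem 2 have exact E-steps, unique M-steps, bounded iterates and square-summable steps. Wu's conclusion that the limit set is connected therefore cannot be strengthened to convergence, even for linear regression with GSM errors.

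No moment condition of finite order on the mixing variable removes the failure, since (1) shows that our examples have $\mathbb EU^{r+1/2}<\infty$. An exponential moment does remove it in regression, because $\varphi$ is then analytic and [8] applies. The smoothing $\kappa(t)\mapsto\kappa(t+\varepsilon^2)$ used in [4] has the same effect. In particular, Theorem 2 concerns weights arbitrarily close to those of IRLS$(\nu,\varepsilon)$, and does not apply to those weights themselves.

Theorem 9 applies almost surely whenever the observation noise has a density. It requires neither sparsity nor a restricted isometry property, and it gives exponential convergence to the limit point itself, whereas the rate in [4] describes the approach to a neighborhood. It does not assert that the limit is a global minimizer.

Two questions remain open. The first is whether convergence can fail when $U$ has all moments but no exponential moment. The second concerns $\eta>0$. Our examples extend to any $\eta$ by appending a zero row to $A$ and the entry $\eta$ to $b$. For $A$ of full row rank and $\eta>0$, we do not know whether the exceptional set of Theorem 9 can contain a non-convergent instance.

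## Appendix A. Sums of damped oscillations

The following lemma is a version of a standard controllability argument for semigroups.

**Lemma 10**—Let $\mu_1,\dots,\mu_J$ be distinct complex numbers with positive imaginary parts. Every vector in $\mathbb C^J$ is a nonempty finite sum of vectors $e(\beta):=(e^{-\mu_j\beta})_{j\le J}$ with $\beta\ge0$.

*Proof:* We first show that, for $c\ne0$, the function $\operatorname{Re}\sum_jc_je^{-\mu_j\beta}$ is negative for some $\beta>0$. Let $m$ be the least $\operatorname{Re}\mu_j$ with $c_j\ne0$. After multiplication by $e^{m\beta}$, the function equals $T(\beta)+o(1)$ as $\beta\to\infty$. Here $T$ is a bounded trigonometric sum with mean zero and positive mean square. Hence $\liminf T<0$, as required.

Regard $\mathbb C^J$ as a real vector space, and let $\Sigma$ be the set of nonempty finite sums in the statement.

The curve $e$ lies in no closed half-space bounded by a hyperplane through the origin, so its convex cone is the whole space. Finitely many of its points therefore positively span $\mathbb C^J$. Rounding coefficients down to integers shows that every vector is within a fixed distance $D$ of $\Sigma\cup\{0\}$.

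The first observation, applied to $e'$, shows that the vectors $e'(\beta)$ with $\beta>0$ span $\mathbb C^J$ over $\mathbb R$. By the inverse function theorem, the sums of $2J$ points of the curve contain an open ball. Adding this ball to itself repeatedly shows that $\Sigma$ contains a ball of radius greater than $D$. Let $y_0$ be its center.

Given $y\in\mathbb C^J$, choose $y_1\in\Sigma\cup\{0\}$ within distance $D$ of $y-y_0$. Then $y-y_1\in\Sigma$, and so $y\in\Sigma$. $\blacksquare$
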